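# Smoothness without hypoellipticity in degenerate testing and detection problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Markov chain with $n+1$ states is observed through a $k$-dimensional Brownian motion and $k<n$, the posterior generator is degenerate and need not be hypoelliptic. For undiscounted infinite-horizon Bayes problems with finitely many terminal decisions, we show that Hörmander's condition can be replaced by nondegeneracy and transversality conditions on the stopping boundary. Under these conditions, in the open simplex, the value function is locally $C^{1,1}$, the stopping boundary is $C^\infty$, and the value function is $C^\infty$ in the continuation region up to that boundary.

We verify the conditions for quickest detection of a departure from a non-absorbing state, for every transition matrix, when the drift of that state lies outside the convex hull of the other drifts. We also verify them for sequential testing with small observation cost, when a hyperplane separates each hypothesis from the rest. For simple hypotheses with arbitrary distinct drifts and small cost, we prove local $C^{1,1}$ regularity in the continuation region. For general losses, we show that the gradient can fail to have any prescribed Hölder exponent there.

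## 1. Introduction

This paper concerns the regularity of optimal stopping problems that arise in sequential testing and quickest detection. A hidden Markov chain $\theta$ on $\{0,\dots,n\}$, with generator $Q$, is observed through
$$dX_t=\lambda_{\theta_t}\,dt+dW_t,\qquad X_0=0. \tag{1.1}$$
Here $\lambda_0,\dots,\lambda_n\in\mathbb R^k$, and $W$ is a $k$-dimensional Brownian motion independent of $\theta$. The observer pays a running cost, stops, and takes one of finitely many decisions. The minimal risk $V$ solves an obstacle problem on the $n$-dimensional simplex, for an operator whose diffusion matrix has rank at most $k$. We ask whether $V$ and the stopping boundary are smooth when $k<n$.

Caffarelli and Friedman [7] studied the variational inequality and its free boundary in the elliptic case $k=n$, and treated $k<n$ by probabilistic methods. Later regularity results for $k<n$ rest on hypoellipticity. Ernst, Mei and Peskir [12] verified Hörmander's condition for the detection of several simultaneous drifts. In this approach, interior smoothness comes from [19], and smooth fit from the strong Feller property and [10]. Free boundary regularity has been studied for step-two Carnot groups [9] and for the Kolmogorov operator [4, 18]. These operators also satisfy the bracket condition.

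Our starting point is the work of Bayraktar and Wang [2]. They give sufficient conditions for hypoellipticity in the model (1.1) and deduce that $V$ is smooth inside the continuation region. They point out that this does not yield smooth fit. They also prove that Hörmander's condition always fails when $Q=0$ and $n>k+1$. In that case the posterior stays on a surface of dimension at most $k+1$ determined by the prior, and the equation gives no local information about how $V$ varies from one surface to another.

We show that $V$ is nevertheless smooth in two broad classes of problems, including in the directions that no Lie bracket reaches. Theorem 4.6 assumes that the stopping sets are disjoint, that waiting on their boundaries has a strictly positive cost, and that the noise crosses these boundaries uniformly transversally. It concludes that, in the open simplex,

* $V$ is locally $C^{1,1}$, so smooth fit holds at every boundary point;
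* the stopping boundary is a $C^\infty$ hypersurface;
* $V$ is $C^\infty$ in the continuation region up to the stopping boundary.

We verify these assumptions in two settings. Theorem 5.3 treats testing with small observation cost, when each simple or composite hypothesis is separated from the others by a hyperplane. Theorem 5.5 treats detection of a departure from state $0$, for all positive delay costs and every $Q$ with $q_{00}<0$, when $\lambda_0$ lies outside the convex hull of the other drifts. This last condition is implied by the standing assumption of [2]. Neither theorem restricts $k$ or $n$.

Two further results concern testing without hyperplane separation. For small cost and arbitrary distinct simple hypotheses, $V$ is still locally $C^{1,1}$ in the continuation region (Theorem 5.4). For general losses this is false: given $\alpha>0$, there is a testing problem with $k=1$ whose value function is not $C^{1,\alpha}$ inside the continuation region (Proposition 6.4). Thus Hörmander's condition cannot simply be deleted from the smoothness theorem of [2].

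The proof of Theorem 4.6 alternates a global step and a local step. The unnormalized filter is linear and positive, so finite differences of $V$ of every order are martingales whose step sizes stay bounded. This carries regularity from the stopping boundary into the continuation region. At the boundary, we treat the drift as a source term and apply the classical elliptic theory [3, 5, 6, 15] in the noise directions. An interpolation argument then gains a fraction of a derivative in all directions.

Some of these ideas have predecessors. For linear degenerate equations, the link between smoothness and growth of the flow goes back to [13, 16]. The use of positivity to control the filter is familiar from stability theory [1]. Dependence of elliptic obstacle problems on parameters is studied in [21, 22].

Section 2 formulates the problem, and Section 3 introduces the coordinates. Section 4 proves the general theorem. Section 5 treats testing and detection, and Section 6 contains examples.

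## 2. Problem formulation

Let $\bar n=\{0,\dots,n\}$ and $N=n+1$, and let $P_{n+1}$ be the probability simplex. We write $|w|=\sum_i|w_i|$ for $w\in\mathbb R^N$, read vector inequalities coordinatewise, and set $O=(0,\infty)^N$. The drifts need not be distinct.

Fix running costs $c\in[0,\infty)^N$ and loss vectors $g^1,\dots,g^m\in[0,\infty)^N$. **We assume throughout that every closed communicating class of $Q$ contains a state with $c_i>0$.** The value function is
$$V(\pi)=\inf_{\tau,d}\mathbb E_\pi\Big[\int_0^\tau c_{\theta_t}\,dt+g^d_{\theta_\tau}\Big],\qquad \pi\in P_{n+1},$$
where $\tau$ is an $\mathcal F^X$-stopping time and $d\in\{1,\dots,m\}$ is $\mathcal F^X_\tau$-measurable. By truncation, bounded stopping times give the same infimum.

We extend $V$ to $[0,\infty)^N$ as a homogeneous function of degree one. It is an infimum of linear functions on a polyhedral cone, so it is concave and continuous, and $0\le V(w)\le C|w|$. Define
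$$u_j(w)=g^j\cdot w-V(w),\qquad f_j(w)=(c+Qg^j)\cdot w,$$
$$\mathcal D_j=\{w\ne0:u_j(w)=0\},\qquad \mathcal C=\{\min_j u_j>0\},\qquad \Gamma_j=\mathcal D_j\cap\overline{\mathcal C}.$$
Each $u_j$ is convex and nonnegative, so $\mathcal D_j$ is a convex cone. We write $\mathring{\mathcal C}=\mathcal C\cap O$ and $\mathring\Gamma_j=\Gamma_j\cap O$.

We recall some standard facts from filtering and optimal stopping [17, 20]. For $x\in\mathbb R^k$, let $H_x=\operatorname{diag}(x\cdot\lambda_i)$, and let $H_1,\dots,H_k$ correspond to an orthonormal basis. Under a reference measure $\mathbb P^0$, the process $X$ is a standard Brownian motion. Define the matrix process
$$dZ_t=Q^TZ_t\,dt+\sum_{r=1}^kH_rZ_t\,dX^r_t,\qquad Z_0=I,$$
and put $w_t=Z_tw$. For $w=\pi\in P_{n+1}$, the posterior is $\Pi_t=w_t/|w_t|$, and $|w_t|$ is the density of $\mathbb P_\pi$ with respect to $\mathbb P^0$ on $\mathcal F_t^X$. The process
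$$V(w_t)+\int_0^tc\cdot w_s\,ds \tag{2.1}$$
is a $\mathbb P^0$-submartingale, and a martingale up to $\tau_w=\inf\{t:w_t\notin\mathcal C\}$. Our assumption on $c$ makes $\tau_\pi$ finite $\mathbb P_\pi$-almost surely, and $\tau_\pi$ is optimal. In the sense of distributions (see also [19]),
$$\frac12\sum_rD^2V[H_rw,H_rw]+\nabla V\cdot Q^Tw+c\cdot w\ge0\ \text{ in }O,\quad\text{with equality in }\mathring{\mathcal C}. \tag{2.2}$$

For $w\in O$, let $R_i(w)$ be the risk, given $\theta_0=i$, of the rule that stops at $\tau_w$ and takes the optimal decision with the smallest index. Then
$$R(w)\ge0,\qquad R(w)\cdot w=V(w),\qquad V(w')\le R(w)\cdot w'\quad\text{for all }w'.$$
In particular, $g^j-R(w)$ is a subgradient of $u_j$ at $w$. For a bounded stopping time $\sigma\le\tau_w$, the strong Markov property gives
$$R(w)\cdot\nu=\mathbb E^0\Big[\int_0^\sigma c\cdot Z_t\nu\,dt+R(w_\sigma)\cdot Z_\sigma\nu\Big],\qquad\nu\in\mathbb R^N. \tag{2.3}$$

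Write $l\rightsquigarrow i$ if state $i$ is accessible from state $l$, including $l=i$. Set
$$\tilde w_i=\sum_{l\rightsquigarrow i}w_l .$$
When $Q=0$, we have $\tilde w=w$. An *outer normal* to $\mathcal D_j$ at $w$ is a vector $p\neq0$ with $p\cdot(w'-w)\le0$ for all $w'\in\mathcal D_j$.

**Condition (N).**

1. The sets $\mathcal D_1,\dots,\mathcal D_m$ are pairwise disjoint.
2. For each $j$, $f_j>0$ on $\Gamma_j$.
3. For each $j$ and each $\pi\in\Gamma_j\cap P_{n+1}$, there are a neighborhood of $\pi$ and a vector $e\in\mathbb R^k$ such that
$$p\cdot H_ew\ge\sum_i|p_i|\tilde w_i$$
for every $w\in\mathring\Gamma_j$ in this neighborhood and every outer normal $p$ to $\mathcal D_j$ at $w$.

We refer to these as (N1)–(N3). Call $p$ *characteristic* at $w$ if $p\cdot H_ew=0$ for all $e$. Condition (N3) excludes characteristic normals, and the weights $\tilde w$ specify the uniformity required near the faces of the simplex.

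## 3. The linear flow and a change of coordinates

For $w\in O$, define
$$\|\nu\|_w=\max_i\frac{|\nu_i|}{\tilde w_i},\qquad B(w,\rho)=\{w'\in O:\|w'-w\|_w<\rho\}.$$
Since $\tilde w_l\le\tilde w_i$ whenever $l\rightsquigarrow i$, we have
$$w_i\le\tilde w_i\le|w|,\qquad\tilde{\tilde w}\le N\tilde w,\qquad\|Q^Tw\|_w\le C.$$
If $w'\in B(w,1/(2N))$, it follows that $\|\cdot\|_w$ and $\|\cdot\|_{w'}$ agree up to a factor of two, and so do $|w|$ and $|w'|$.

**Lemma 3.1.** *There is an $\mathcal F^X_1$-measurable random variable $K\ge1$, with all $\mathbb P^0$-moments finite, such that*
$$\|Z_t\nu\|_{w_t}\le K\|\nu\|_w\qquad\text{for all }t\ge0,\ w\in O,\ \nu\in\mathbb R^N. \tag{3.1}$$
*For every $s\ge0$ and every bounded stopping time $\sigma$,*
$$\mathbb E^0[K^s|w_\sigma|]\le C_s|w|,\qquad \lim_{T\to\infty}\mathbb E^0[K|w_T|;\tau_w>T]=0. \tag{3.2}$$
*Moreover,*
$$R(w)\cdot\tilde w\le C|w|. \tag{3.3}$$

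*Proof.* With $\bar{\mathbb E}_l$ denoting expectation over the chain alone, started at $l$,
$$(Z_t)_{il}=\bar{\mathbb E}_l\Big[1_{\{\theta_t=i\}}\exp\Big(\int_0^t\lambda_{\theta_s}\cdot dX_s-\frac12\int_0^t\|\lambda_{\theta_s}\|^2ds\Big)\Big].$$
This entry is nonnegative, and it vanishes unless $l\rightsquigarrow i$. Keeping only the constant path gives
$$(Z_t)_{ii}\ge\exp\big(q_{ii}t+\lambda_i\cdot X_t-\|\lambda_i\|^2t/2\big).$$
For $l\rightsquigarrow i$, Jensen's inequality conditional on $\theta_1=i$ gives $(Z_1)_{il}\ge C^{-1}\exp(\int_0^1h_s\cdot dX_s)$, where $h$ is bounded and deterministic.

Consequently, there is an $\mathcal F^X_1$-measurable $K_0\ge1$ with all moments finite such that, for all $w\ge0$ and $t\le1$,
$$K_0^{-1}w\le Z_tw\le K_0\tilde w,\qquad Z_1w\ge K_0^{-1}\tilde w.$$
Put $K=NK_0^2$. For $t\le1$, we obtain $Z_t\tilde w\le NK_0\tilde w\le K\widetilde{w_t}$. We also obtain $Z_1\tilde w\le KZ_1w$. Since the flow preserves order, $Z_t\tilde w\le Kw_t$ for all $t\ge1$. This proves (3.1).

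We have $|w_t|\le K|w|$ for $t\le1$, and $|w_t|$ is a martingale. Splitting according to whether $\sigma<1$ gives the first part of (3.2). For $T\ge1$, the second expectation equals $|w|\mathbb E_\pi[K;\tau_w>T]$ with $\pi=w/|w|$, and it tends to zero by dominated convergence.

Finally, use (2.3) with $\nu=\tilde w$ and $\sigma=\tau_w\wedge1$. The running cost and the event $\{\tau_w\le1\}$ contribute at most $C|w|$. On the complementary event, $R(w_1)\cdot Z_1\tilde w\le KV(w_1)\le CK|w_1|$. This proves (3.3). ∎

**For the rest of this section and in Section 4, assume (N).** By compactness and homogeneity, there are $\kappa,\rho_0>0$ with the following property. For each $\bar w\in\mathring\Gamma_j$ with $|\bar w|=1$, there is a unit vector $e$ such that, within $B(\bar w,\rho_0)$, no other $\mathcal D_l$ occurs, $f_j\ge\kappa$, and
$$p\cdot H_ew\ge\kappa\sum_i|p_i|\tilde w_i \tag{3.4}$$
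for all outer normals $p$ at points $w\in\mathring\Gamma_j$. We may take $\rho_0\le1/(2N)$.

Fix such $j,\bar w,e$. **All constants below are independent of this choice.** Take $e$ as the first basis vector of $\mathbb R^k$, and write $x=(t,x')$. Define
$$w(\xi)_i=\bar w_i+\tilde{\bar w}_i\xi_i,\qquad y=(x',\xi),\qquad\chi(t,y)=e^{H_x}w(\xi),\qquad U=u_j\circ\chi .$$
The variable $x$ moves along the noise, and $\xi$ is a parameter. In the $\xi$-coordinates on $O$, the maps $e^{H_x}$ and the vector fields $H_rw$ and $Q^Tw$ are affine, with uniformly bounded coefficients for bounded $x$. The set
$$Y_r=\{y:|y|_\infty<r,\ w(\xi)\in O\}$$
is a box with side lengths between $r$ and $2r$, however close $\bar w$ is to a face.

**Lemma 3.2.** *There are $r_0>0$, $L\ge1$ and an $L$-Lipschitz function $\psi$ on $Y_{r_0}$, with $\psi(0)=0$, such that the following holds for $|t|<2Lr_0$ and $y\in Y_{r_0}$. The point $\chi(t,y)$ lies in $B(\bar w,\rho_0)$. It belongs to $\mathcal D_j$ if $t\le\psi(y)$, and to $\mathcal C$ if $t>\psi(y)$.*

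*Proof.* If $(t,y)$ moves with velocity $(-a,\eta)$, then $\chi$ moves with velocity $-aH_e\chi+\nu$, where $\|\nu\|_\chi\le C_0|\eta|_\infty$. Put $L=1+2C_0/\kappa$, and take $r_0$ small enough that $\chi$ stays in $B(\bar w,\rho_0)$.

If $a>0$ and $a\ge L|\eta|_\infty$, then by (3.4) this velocity has negative inner product with every outer normal. It therefore points into the interior of the convex set $\mathcal D_j$ at each boundary point. Hence, if $\chi(t,y)\in\mathcal D_j$, $t'<t$ and $t'\le t-L|y-y'|_\infty$, then $\chi(t',y')$ is interior to $\mathcal D_j$. Since $\chi(0,0)$ is a boundary point, $\psi(y)=\sup\{t:\chi(t,y)\in\mathcal D_j\}$ has the stated properties. ∎

For $r\le r_0$, let
$$\Omega_r=\{(t,y):y\in Y_r,\ \psi(y)<t<2Lr\}.$$
These are Lipschitz domains with uniform constants. By (2.2),
$$\Delta_xU=F\ \text{ in }\Omega_{r_0},\qquad F=2(f_j-\nabla u_j\cdot b)\circ\chi,\qquad b(w)=Q^Tw-\frac12\sum_rH_r^2w. \tag{3.5}$$

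## 4. Regularity without Hörmander's condition

In this section $s$ is either $2$ or a noninteger greater than $2$. The symbol $C^s$ denotes the Hölder space, with derivatives controlled up to the boundary. When $s=2$, it denotes $C^{1,1}$. We prove the following statement by induction on $s$.

> **$(E_s)$** There are $\rho,C>0$ such that, for each $j$ and each $\bar w\in\mathring\Gamma_j$ with $|\bar w|=1$, some polynomial $\mathcal P$ of degree less than $s$ satisfies
> $$|V(w)-\mathcal P(w)|\le C\|w-\bar w\|_{\bar w}^s\qquad\text{for }w\in\overline{\mathcal C}\cap B(\bar w,\rho).$$

### 4.1. From the boundary to the interior

Write $\Delta^M_\nu V(w)=\sum_{l=0}^M(-1)^{M-l}\binom MlV(w+l\nu)$.

**Proposition 4.1.** *Assume $(E_s)$, and let $M=\lceil s\rceil$. Whenever the segment $[w,w+M\nu]$ lies in $\mathring{\mathcal C}$,*
$$|\Delta^M_\nu V(w)|\le C|w|\,\|\nu\|_w^s. \tag{4.1}$$

*Proof.* Put $\varepsilon=\|\nu\|_w$. The linear map $Z_t$ sends the points $w+l\nu$ to equally spaced points. Let $\sigma\le\tau_w$ be the first time that the segment $Z_t[w,w+M\nu]$ meets $\bigcup_j\mathcal D_j$. Up to $\sigma$, the process (2.1) is a martingale for each initial point $w+l\nu$. The running costs are linear and $M\ge2$, so they cancel:
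$$\Delta_\nu^MV(w)=\mathbb E^0\big[\Delta^M_{Z_{\sigma\wedge T}\nu}V(w_{\sigma\wedge T})\big].$$
By (3.1) and the linear growth of $V$, at all times
$$|\Delta^M_{Z_t\nu}V(w_t)|\le C|w_t|(1+K\varepsilon). \tag{4.2}$$
By (3.2), the contribution of $\{\sigma>T\}$ therefore tends to zero as $T\to\infty$.

At a finite time $\sigma$, the segment lies in $\overline{\mathcal C}\cap O$ and contains a point $\bar w$ of some $\mathring\Gamma_j$. Suppose first that $K\varepsilon$ is below a small fixed constant. Then the segment lies within $2MK\varepsilon$ of $\bar w$ in the norm $\|\cdot\|_{\bar w}$. The difference operator annihilates polynomials of degree less than $M$, so $(E_s)$ and homogeneity give
$$|\Delta^M_{Z_\sigma\nu}V(w_\sigma)|\le C|w_\sigma|(K\varepsilon)^s.$$
For larger $K\varepsilon$, the same bound follows from (4.2). Taking expectations and using (3.2) proves (4.1). ∎

**Lemma 4.2.** *Statement $(E_2)$ holds. Moreover, $V\in C^{1,1}_{\rm loc}(O)$ and $|D^2V(w)[\nu,\nu]|\le C|w|\|\nu\|_w^2$ almost everywhere.*

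*Proof.* By (3.3), $|\nabla V(w)\cdot\nu|\le C|w|\|\nu\|_w$ almost everywhere. Hence (2.2) gives
$$\sum_rD^2V[H_rw,H_rw]\ge-C|w|.$$
Each summand is a nonpositive measure by concavity, so each is a function bounded by $C|w|$. In the coordinates of Section 3, this yields $|U_{tt}|\le C$ in distributions. By continuity of $U$, the bound holds on every line parallel to the $t$-axis.

Since $U=0$ for $t\le\psi(y)$, we obtain $0\le U\le C(t-\psi(y))_+^2$. Taking $x=0$ gives
$$0\le u_j(w)\le C\|w-\bar w\|_{\bar w}^2\qquad\text{throughout }B(\bar w,r_0). \tag{4.3}$$
This proves $(E_2)$.

Proposition 4.1 now bounds second differences on segments in $\mathring{\mathcal C}$. Estimate (4.3) gives the same bound on short segments that meet some $\mathring\Gamma_j$, and second differences vanish on segments in $\mathcal D_j$. The assertion follows. ∎

We use two classical characterizations of Hölder spaces, for noninteger exponents $a>0$.

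* **Polynomial approximation** [8]. Suppose that a bounded function on a bounded Lipschitz domain is within $A\varepsilon^a$ of a polynomial of fixed maximal degree on every ball of radius $\varepsilon$. Then it belongs to $C^a$, with norm controlled by $A$ and its supremum.
* **Differences** [14, 8]. Suppose that $\varphi$ is bounded and continuous on a box with side ratios at most two, and that $|\Delta_h^M\varphi|\le A|h|^a$ with $M=\lceil a\rceil$. Then $\varphi\in C^a$, and the Hölder seminorm of $D^{M-1}\varphi$ is at most $CA$, independently of the size of the box. On a box of fixed size, the full norm is at most $C(A+\sup|\varphi|)$.

**Lemma 4.3.** *If $(E_s)$ holds, then $V\in C^s_{\rm loc}(\mathring{\mathcal C})$, and $\|U\|_{C^s(\Omega_r)}\le C$ for some $r>0$.*

*Proof.* For $s=2$, this follows from Lemma 4.2. Otherwise, let $M=\lceil s\rceil$ and $\beta=s-M+1$. The interior assertion follows from (4.1) and the characterization by differences.

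For $z=(t,y)\in\Omega_{r_0/2}$, put $d(z)=t-\psi(y)$. Work in the $\xi$-coordinates on $O$, and let $G=(D^{M-1}V)\circ\chi$. Since $\psi$ is Lipschitz, the cube of radius $d(z)/C$ about $\chi(z)$, intersected with $O$, is a box contained in $\mathring{\mathcal C}$. Applying (4.1) on this box gives
$$|G(z)-G(z')|\le C|z-z'|^\beta\qquad\text{if }|z-z'|\le d(z)/C_1. \tag{4.4}$$
Summing (4.4) over steps of geometrically increasing length shows that $|G(t+h,y)-G(t,y)|\le Ch^\beta$ for $h>0$.

Now take any $z,z'\in\Omega_r$, with $r$ small. Increase both $t$-coordinates by $C_1|z-z'|$, and apply (4.4) to the shifted points. This shows that $G$ has bounded $\beta$-Hölder seminorm on $\Omega_r$.

At a point where $d(z)$ is comparable to $r$, the full norm estimate on a box bounds all derivatives of $V$ of order at most $M-1$. Integration extends these bounds to $\chi(\Omega_r)$, and the chain rule completes the proof. ∎

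### 4.2. A gain at the boundary

We need the classical estimates at regular points of the elliptic obstacle problem.

**Proposition 4.4** (Caffarelli [5, 6], Blank [3], Kinderlehrer–Nirenberg [15]). *Let $v\ge0$ belong to $C^{1,1}(B_1)$, where $B_1\subset\mathbb R^k$. Suppose that $\{v>0\}=B_1\cap\{x_1>\varphi(x')\}$, where $\varphi$ is $\Lambda$-Lipschitz and $\varphi(0)=0$. Suppose also that $\Delta v=F\ge1/\Lambda$ in $\{v>0\}$, and that $\|v\|_{C^{1,1}}+\|F\|_{C^{0,1}}\le\Lambda$.*

1. *There are $\alpha_0\in(0,1)$ and $r,C>0$, depending only on $k$ and $\Lambda$, such that $\|v\|_{C^{2+\alpha_0}(B_r\cap\{v>0\})}\le C$.*
2. *If also $\|F\|_{C^a(\{v>0\})}\le\Lambda$ for a noninteger $a>1$, then $\|v\|_{C^{a+2}(B_r\cap\{v>0\})}\le C$, with $r,C$ depending only on $k,\Lambda,a$.*

The Lipschitz graph makes the contact set uniformly thick, so the estimates for regular points apply with uniform constants. The second assertion is the Schauder estimate after a partial Legendre transform. For $k=1$, both assertions are immediate.

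**Lemma 4.5.** *Assume $(E_s)$. Put $\gamma=\alpha_0$ if $s=2$, and $\gamma=1$ otherwise. Then $(E_{s+\delta})$ holds whenever $0<\delta\le\gamma/(s+\gamma)$ and $s+\delta$ is not an integer.*

*Proof.* We decrease $r$ finitely many times during the proof.

*Step 1: regularity along the noise.* By Lemma 4.3, $U$ is bounded in $C^s(\Omega_r)$. The drift term in (3.5) is a combination of the derivatives $\partial_{\xi_i}U$ with smooth, uniformly controlled coefficients. Thus $F$ is bounded in $C^{s-1}(\Omega_r)$, which means Lipschitz when $s=2$. Since $\nabla u_j(\bar w)=0$ and $f_j\ge\kappa$, we have $F\ge\kappa$ for small $r$.

Both $U$ and $F$ are continuous, so (3.5) holds on each slice $\xi=\text{const}$. Apply Proposition 4.4 on that slice, after rescaling a ball of fixed radius centered at $(\psi(y),x')$. We find $r_1>0$ such that
$$\|U(\cdot,y)\|_{C^{s+\gamma}([\psi(y),\psi(y)+r_1])}\le C\qquad\text{for all }y\in Y_{r_1}. \tag{4.5}$$

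*Step 2: interpolation.* Choose an integer $J\ge s+\gamma$ and numbers $a_0,\dots,a_J$ such that $\sum_la_l\varphi(l)=\varphi'(0)$ for every polynomial $\varphi$ of degree at most $J$. For small $h>0$, define
$$U^h(t,y)=\frac1h\sum_{l=0}^Ja_lU(t+lh,y),\qquad(t,y)\in\Omega_r.$$
Increasing $t$ does not cross the stopping boundary. Hence (4.5) and Lemma 4.3 give
$$\|U_t-U^h\|_{L^\infty(\Omega_r)}\le Ch^{s+\gamma-1},\qquad\|U^h\|_{C^s(\Omega_r)}\le C/h.$$
On a ball of radius $\varepsilon$ in all the variables $(t,y)$, approximate $U^h$ by its Taylor polynomial of degree less than $s$, and choose $h=\varepsilon^{s/(s+\gamma)}$. This polynomial differs from $U_t$ by at most
$$C\big(h^{s+\gamma-1}+\varepsilon^s/h\big)\le C\varepsilon^{\,s-1+\gamma/(s+\gamma)}.$$
It follows that $U_t$ is bounded in $C^a(\Omega_r)$, where $a=s-1+\delta>1$.

*Step 3: the boundary.* On each slice, $U$ is twice continuously differentiable up to the graph of $\psi$, and $\nabla_xU$ vanishes on that graph. At almost every point of the graph, therefore, $D_x^2U=F\,\mathbf n\otimes\mathbf n$, where $\mathbf n$ is the unit normal in the slice. Since $\psi$ is $L$-Lipschitz, $U_{tt}\ge1/C$ at these points, and hence at all points of the graph by continuity.

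Extend $U_t|_{\Omega_r}$ to a $C^a$ function on a full neighborhood of the origin. Since $U_t(\psi(y),y)=0$, the implicit function theorem gives
$$\|\psi\|_{C^a(Y_r)}\le C. \tag{4.6}$$

*Step 4: integration.* Let $\widehat U_t$ and $\widehat\psi$ be the Taylor polynomials of degree $\lfloor a\rfloor$ at the origin. Both vanish there and have bounded coefficients. If $\xi$ is small and $w(\xi)\in\overline{\mathcal C}\cap O$, then $-L|\xi|_\infty\le\psi(0,\xi)\le0$, and
$$u_j(w(\xi))=\int_{\psi(0,\xi)}^0U_t(t,0,\xi)\,dt=\int_{\widehat\psi(0,\xi)}^0\widehat U_t(t,0,\xi)\,dt+O(|\xi|^{a+1}).$$
Indeed, the integrand changes by $O(|\xi|^a)$ on an interval of length $O(|\xi|)$. The endpoint changes by $O(|\xi|^a)$, in a region where the integrand is $O(|\xi|)$.

The last integral is a polynomial in $\xi$ with bounded coefficients. Discarding its terms of degree greater than $a+1=s+\delta$ proves $(E_{s+\delta})$. ∎

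**Theorem 4.6.** *Let $k,n,Q$ and the drifts be arbitrary, and assume Condition (N). Then:*

1. *$V\in C^{1,1}_{\rm loc}(O)$. In particular, $\nabla V=g^j$ on $\mathring\Gamma_j$.*
2. *Each nonempty $\mathring\Gamma_j$ is a $C^\infty$ hypersurface.*
3. *$V\in C^\infty(\mathring{\mathcal C})$, and all derivatives of $V|_{\mathring{\mathcal C}}$ extend continuously to $\mathring{\mathcal C}\cup\bigcup_j\mathring\Gamma_j$.*

*By homogeneity, the same conclusions hold in the open simplex.*

*Proof.* Lemma 4.2 gives the first assertion and $(E_2)$. Lemma 4.5 then gives $(E_{s_l})$ for a sequence of nonintegers with
$$s_1>2,\qquad s_{l+1}\ge s_l+\frac1{2(s_l+1)}.$$
This sequence tends to infinity, so Lemma 4.3 gives the third assertion.

Near $\bar w$, the boundary is $\{\psi(0,\xi)=0\}$. The derivative of $\psi(0,\cdot)$ along the vector field $H_ew$ equals $-1$. Since (4.6) holds near every boundary point with arbitrarily large exponents, the second assertion follows. ∎

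**Remark 4.7.** Transversality is necessary for these conclusions at any point $w\in\mathring\Gamma_j$ with $f_j(w)>0$. If they hold, the one-sided Hessian of $u_j$ at $w$ has the form $a\,p\otimes p$, where $p$ is the normal. Equation (2.2) then gives $\frac a2\sum_r(p\cdot H_rw)^2=f_j(w)>0$, so $p$ is not characteristic.

## 5. Consequences for testing and detection

We now derive (N) from the parameters of the model. The following lemma reduces (N3) to an estimate on risk vectors.

**Lemma 5.1.** *Let $A=H_e+aI$ with $e\in\mathbb R^k$ and $a\in\mathbb R$. Suppose that at every $w$ in a neighborhood of $\mathring\Gamma_j$, the vector $p=g^j-R(w)$ satisfies*
$$p\cdot Aw\ge2\sum_i|p_i|\tilde w_i. \tag{5.1}$$
*Then (N3) holds for this $j$.*

*Proof.* Let $\bar w\in\mathring\Gamma_j$ and $\|\nu\|_{\bar w}\le1$. Put $v=-A\bar w+\nu$ and $w=\bar w+tv$. For small $t>0$, we have $\|v+Aw\|_w\le2$, so (5.1) gives $p\cdot v\le0$ at $w$. Convexity yields
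$$0=u_j(\bar w)\ge u_j(w)-t\,p\cdot v\ge u_j(w).$$
Thus $w\in\mathcal D_j$, and every outer normal $\bar p$ at $\bar w$ satisfies $\bar p\cdot v\le0$. Also $\bar p\cdot\bar w=0$, because $\mathcal D_j$ is a cone. Maximizing over $\nu$ gives $\bar p\cdot H_e\bar w\ge\sum_i|\bar p_i|\tilde{\bar w}_i$. ∎

### 5.1. The testing case

Let $Q=0$, and let all running costs equal the same number $c>0$. Partition $\bar n$ into nonempty hypotheses $I_1,\dots,I_m$, with $m\ge2$. Assume that
$$g^j_i=0\quad(i\in I_j),\qquad g^j_i>0\quad(i\notin I_j), \tag{5.2}$$
and that drifts belonging to different hypotheses are distinct. A test with a long fixed duration has uniformly small error probabilities. Hence
$$v_c:=\max_{P_{n+1}}V\longrightarrow0\qquad\text{as }c\downarrow0.$$

**Lemma 5.2.** *Fix $j$, and let $\alpha\in\mathbb R^N$ satisfy $\alpha_i\le0$ on $I_j$ and $\alpha_i\ge8$ off $I_j$. For all sufficiently small $c$, inequality (5.1) holds at every $w\in O$ with $A=\operatorname{diag}(\alpha)$, and $\mathcal D_j$ is disjoint from the other stopping sets.*

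*Proof.* By homogeneity, take $w=\pi\in P_{n+1}$. Let $p=g^j-R(\pi)$, so that $p_i\le0$ on $I_j$. Set
$$a_\pm=\sum_{i\notin I_j}\pi_ip_i^\pm,\qquad a_0=\sum_{i\in I_j}\pi_iR_i(\pi).$$
Since $u_j(\pi)=a_+-a_--a_0\ge0$, we have $a_0\le a_+$ and $\sum_i\pi_i|p_i|\le2a_+$. We show that $a_-$ is a small fraction of $a_+$.

Let $g_*$ be the smallest positive loss. Fix $\varepsilon\in(0,1/2)$, and suppose that $v_c\le g_*\varepsilon/2$. Write $S(\pi)=\sum_{i\notin I_j}\pi_i$. On the simplex, (5.2) gives $S\le\varepsilon/2$ on $\mathcal D_j$, and $S\ge1-\varepsilon/2$ on every other stopping set. This proves disjointness.

Let $\tau=\tau_\pi$ and $\sigma=\inf\{t:S(\Pi_t)\ge\varepsilon\}$. On $\{\tau<\sigma\}$ the decision is $j$. Therefore, for $i\notin I_j$,
$$p_i=g_i^j\,\mathbb P_i(\sigma\le\tau)-c\,\mathbb E_i[\tau\wedge\sigma]-\mathbb E_i[R_i(\Pi_\sigma);\sigma\le\tau].$$
Put $q=\mathbb P_\pi(\sigma\le\tau)$ and $T=c\,\mathbb E_\pi[\tau\wedge\sigma]$. Multiply the three nonnegative terms above by $\pi_i$, and sum over $i\notin I_j$.

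* The first sum is at least $g_*\mathbb E_\pi[S(\Pi_\sigma);\sigma\le\tau]\ge g_*\varepsilon q$.
* The second equals $c\,\mathbb E_\pi\int_0^{\tau\wedge\sigma}S(\Pi_t)\,dt\le\varepsilon T$.
* The third is at most $\mathbb E_\pi[V(\Pi_\sigma);\sigma\le\tau]\le v_cq$.

Consequently,
$$a_-\le\varepsilon T+v_cq,\qquad a_+\ge\tfrac12g_*\varepsilon q-\varepsilon T.$$
The running cost under the states in $I_j$ gives $a_0\ge(1-\varepsilon)T$, so $T\le2a_+$. It follows that $q\le4a_+/(g_*\varepsilon)$ and
$$a_-\le\Big(2\varepsilon+\frac{4v_c}{g_*\varepsilon}\Big)a_+.$$
Choose $\varepsilon$, and then $c$, so small that $(\max_i\alpha_i)\,a_-\le4a_+$ for every $\pi$. Then
$$p\cdot A\pi\ge8a_+-4a_+\ge2\sum_i\pi_i|p_i|.\qquad∎$$

**Theorem 5.3.** *Assume $Q=0$, a constant observation cost $c$, and losses satisfying (5.2). Suppose that*
$$\operatorname{conv}\{\lambda_i:i\in I_j\}\cap\operatorname{conv}\{\lambda_i:i\notin I_j\}=\emptyset\qquad\text{for every }j.$$
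*Then there is $c_0>0$ such that all conclusions of Theorem 4.6 hold for $0<c<c_0$. In particular, this covers simple hypotheses whose drifts are the distinct vertices of a convex polytope.*

*Proof.* For each $j$, separation gives an affine function $\alpha_i=e\cdot\lambda_i+a$ satisfying the assumptions of Lemma 5.2. Lemmas 5.1 and 5.2 give (N1) and (N3). Condition (N2) holds because $f_j(w)=c|w|$. ∎

A hypothesis surrounded by others admits no separating hyperplane. In that case, the passage of time can replace the noise as the transversal direction.

**Theorem 5.4.** *Assume $Q=0$, a constant observation cost $c$, and losses satisfying (5.2). Suppose that for each $j$ some function*
$$\lambda\mapsto a+e\cdot\lambda+a'\|\lambda\|^2$$
*is nonpositive at the drifts of $I_j$ and positive at all other drifts. This holds for simple hypotheses with arbitrary distinct drifts. Then $V\in C^{1,1}_{\rm loc}(\mathring{\mathcal C})$ for all sufficiently small $c$.*

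*Proof.* For a simple hypothesis $I_j=\{i\}$, the function $\|\lambda-\lambda_i\|^2$ has the required property. In general, rescale the given functions so that their vectors of values $\alpha^j$ satisfy Lemma 5.2. Products of vectors in this proof are coordinatewise. For small $\zeta\in\mathbb R^N$, put
$$\mathcal S(w;\zeta)=2V(w)-V(w+\zeta w)-V(w-\zeta w)\ge0.$$
We claim that, for $w\in O$, $|\eta|_\infty\le1$ and small $\varepsilon>0$,
$$\mathcal S(w;\varepsilon\eta)\le2\sum_j\mathcal S(w;3\varepsilon\alpha^j). \tag{5.3}$$

Suppose first that one of the three points $w$, $w\pm\varepsilon\eta w$ belongs to $\mathcal D_j$. Let $\varphi(t)=u_j(w+t\alpha^jw)$. For $|\varepsilon'|\le\varepsilon$,
$$\varphi(-\varepsilon)\le u_j(w+\varepsilon'\eta w)\le\varphi(\varepsilon).$$
Indeed, in each inequality the increment from the starting point $w'$ has the form $\varepsilon(\alpha^jw'+\nu)$ with $\|\nu\|_{w'}\le2$, so the subgradient inequality and (5.1) apply.

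Thus $\varphi(-\varepsilon)=0$. Convexity gives $\varphi(0)\le\varphi(3\varepsilon)/4$ and $\varphi(\varepsilon)\le\varphi(3\varepsilon)/2$. Therefore
$$\mathcal S(w;\varepsilon\eta)\le2\varphi(\varepsilon)\le\varphi(3\varepsilon)\le2\mathcal S(w;3\varepsilon\alpha^j).$$

For general $w$, let $\sigma\le\tau_w$ be the first time that one of $w_t$, $w_t\pm\varepsilon\eta w_t$ leaves $\mathcal C$. Since $Z_t$ is diagonal, these are three solutions of the same linear equation. By (2.1), up to $\sigma$ the process $\mathcal S(w_t;\varepsilon\eta)$ is a martingale, and each $\mathcal S(w_t;3\varepsilon\alpha^j)$ is a nonnegative supermartingale. Stop at $\sigma\wedge T$, and use the preceding estimate on $\{\sigma\le T\}$. The contribution of $\{\sigma>T\}$ tends to zero by (3.2). This proves (5.3).

For $w\in\mathring{\mathcal C}$, put $w(t,x)_i=w_i\exp(\lambda_i\cdot x-\|\lambda_i\|^2t/2)$. By (2.2) and continuity, $h(t,x)=V(w(t,x))$ satisfies
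$$h_t+\tfrac12\Delta_xh=-c|w(t,x)|$$
near the origin. Interior estimates for the heat equation bound its derivatives there, locally uniformly in $w\in\mathring{\mathcal C}$. Hence the function
$$s\mapsto V\big(\exp(s\alpha^j)\,w\big)=\exp(sa)\,h(-2a's,se)$$
has bounded second derivative near zero.

Since $\exp(s\alpha^j)=1+s\alpha^j+O(s^2)$ and $V$ is locally Lipschitz, the right side of (5.3) is at most $C\varepsilon^2$, locally uniformly in $\mathring{\mathcal C}$. This bounds the second differences of $V$ in every direction. ∎

We do not know whether the smallness of $c$ is needed in these two theorems, or whether the conclusion of Theorem 5.4 can be improved to $C^\infty$.

### 5.2. The detection case

There is now one decision, an alarm, with loss $g=(1,0,\dots,0)$. Let $c_0=0$ and $c_i>0$ for $i\ge1$. Then
$$V(\pi)=\inf_\tau\Big\{\mathbb P_\pi(\theta_\tau=0)+\mathbb E_\pi\int_0^\tau c_{\theta_t}\,dt\Big\}. \tag{5.4}$$
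If the chain cannot return to $0$ and the delay costs are equal, this is the classical Bayesian disorder criterion. We allow arbitrary transitions, including returns to $0$.

**Theorem 5.5.** *Let $Q$ be any generator with $q_{00}<0$, and assume that $\lambda_0\notin\operatorname{conv}\{\lambda_1,\dots,\lambda_n\}$. Then all conclusions of Theorem 4.6 hold for (5.4), for all $c_1,\dots,c_n>0$.*

*Proof.* We omit the index $j$. The standing assumption on the costs holds because $q_{00}<0$, and (N1) is trivial. Choose $e$ such that $\alpha_i=e\cdot(\lambda_0-\lambda_i)\ge1$ for $i\ge1$, and set
$$A=H_e-(e\cdot\lambda_0)I=-\operatorname{diag}(0,\alpha_1,\dots,\alpha_n).$$

*Verification of (N2).* By Itô's formula, with the supremum taken over bounded stopping times,
$$u(w)=\sup_\tau\Big(-\mathbb E^0\int_0^\tau f(w_t)\,dt\Big),\qquad f(w)=q_{00}w_0+\sum_{i\ge1}(c_i+q_{i0})w_i.$$
Thus $f\ge0$ on $\mathcal D$. Suppose that $w\ne0$ and $f(w)=0$. Then $w_i>0$ for some $i\ge1$, so $f(H_ew)=f(Aw)<0$. It follows that $\varepsilon^{-1}f(w_{\varepsilon^2t})$ converges in law, as $\varepsilon\downarrow0$, to a Brownian motion $B$ with some variance parameter $a>0$.

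For the exit time $\zeta$ of $B$ from $(-2,1)$,
$$\mathbb E\int_0^\zeta B_t\,dt=\frac{\mathbb EB_\zeta^3}{3a}=-\frac2{3a}<0.$$
Stop when $f(w_t)$ leaves $(-2\varepsilon,\varepsilon)$, or at time $T\varepsilon^2$ if that is earlier. Taking $T$ large and then $\varepsilon$ small shows that $u(w)>0$. Hence $f>0$ on $\mathcal D$.

*Verification of (N3).* For $w\in O$, let $p(w)=g-R(w)$ and $w'=(0,w_1,\dots,w_n)$. Using the Frobenius norm, define
$$\sigma=\tau_w\wedge1\wedge\inf\{t:\|Z_t-I\|=1/2\}.$$
Up to $\sigma$, the diagonal entries of $Z_t$ are at least $1/2$. Since $R\ge0$, identity (2.3) gives
$$p(w)\cdot Aw=\sum_{i\ge1}\alpha_iw_iR_i(w)\ge R(w)\cdot w'\ge C^{-1}|w'|\,\mathbb E^0\sigma. \tag{5.5}$$

On the other hand, (2.3) and Itô's formula give
$$p(w)\cdot\nu=\mathbb E^0\Big[p(w_\sigma)\cdot Z_\sigma\nu-\int_0^\sigma f(Z_t\nu)\,dt\Big].$$
Let $\|\nu\|_w\le1$. For $t\le\sigma$, we have $|Z_t\nu|+|w_t|\le C|w|$ and $\|Z_t\nu\|_{w_t}\le C$. The vector $p(w_\sigma)$ vanishes if $\sigma=\tau_w$. Otherwise, (3.3) gives $|p(w_\sigma)\cdot Z_\sigma\nu|\le C|w|$. Another application of Itô's formula yields
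$$\mathbb P^0(\sigma<\tau_w)\le\mathbb E^0\sigma+4\,\mathbb E^0\|Z_\sigma-I\|^2\le C\,\mathbb E^0\sigma.$$
Maximizing over $\nu$, we obtain
$$\sum_i|p_i(w)|\tilde w_i\le C|w|\,\mathbb E^0\sigma. \tag{5.6}$$

Since $f\ge0$ on $\mathcal D$ and $q_{00}<0$, we have $|w'|\ge|w|/C$ near $\mathcal D$. Estimates (5.5) and (5.6) therefore imply (5.1), after $e$ is multiplied by a constant. Lemma 5.1 completes the proof. ∎

## 6. Examples

**Example 6.1** (Many hypotheses and few sensors). Let the drifts be the vertices of a regular polygon in $\mathbb R^2$ with at least five sides, or the points of $\{0,\mu\}^k$ with $k\ge3$ and $\mu\ne0$. In both cases $n>k+1$, so Hörmander's condition fails everywhere [2, Theorem 4.4]. For simple hypotheses, losses satisfying (5.2) and small $c$, Theorem 5.3 still gives smooth stopping boundaries and smoothness of $V$ up to them.

For $k=1$ and small $c$, the same theorem covers the test of the sign of a drift taking any finite number of nonzero values. Theorem 5.4 covers every partition of the drifts into consecutive groups.

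**Example 6.2** (Simultaneous changes). Suppose that, at an exponential time, exactly $\ell$ of the $k$ coordinates acquire drift $\mu\ne0$, as in [12] and [2, Example 6.2]. The coordinates of each post-change drift sum to $\ell\mu$, so $\lambda_0=0$ lies outside their convex hull. Theorem 5.5 shows that, in the open simplex, $V$ is locally $C^{1,1}$ and the stopping surface is $C^\infty$.

**Example 6.3** (The first of several independent changes). Let each of $k\ge2$ coordinates acquire a positive drift at its own independent exponential time, and let $\theta_t$ be the set of affected coordinates. Such models, with product priors, are studied in [11]. The product laws form an invariant $k$-dimensional manifold in a simplex of dimension $2^k-1$, so Hörmander's condition fails on that manifold. For detection of the first change, Theorem 5.5 applies to all interior priors. In particular, the stopping surface is smooth across the invariant manifold.

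We finish by showing that some assumption on the losses or on the stopping boundary is needed. The construction adds the option of giving no verdict to a test of the sign of the drift.

**Proposition 6.4.** *For every integer $\ell\ge1$, there is a problem with $Q=0$, $k=1$, $4\ell+2$ distinct drifts, unit observation cost and three decisions with the following property. There is a point of $\mathring{\mathcal C}$ near which $V$ is not $C^{1,\alpha}$ for any $\alpha>1/(4\ell)$.*

*Proof.* Take the drifts $\pm\mu_a$, where $\mu_a=\sqrt{2a}$ and $a=1,\dots,2\ell+1$. The first two decisions declare the sign. Under $\pm\mu_a$, a correct declaration costs nothing and an incorrect one costs
$$b_a=\frac2{\mu_a}+\frac{\sinh(2\mu_a)}{\mu_a^2}.$$

Consider the single pair $\pm\mu_a$, with odds $e^{2\mu_ax}$. The classical solution of the two-hypothesis problem [20] is to stop when $|x|\ge1$, because the formula for $b_a$ is the smooth fit equation at $x=1$. The value is
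$$v_a(x)=v_a(0)-\frac{x\tanh(\mu_ax)}{\mu_a}\quad(|x|\le1),\qquad v_a(x)=\frac{b_a}{1+e^{2\mu_a|x|}}\quad(|x|\ge1).$$
In particular, $v_a(0)-v_a(x)\ge C^{-1}\min(x^2,1)$.

Start from $\mathbf 1=(1,\dots,1)$, and write $y=e^{-t}$. When $X_t=x$, the unnormalized posterior is $w_{\pm a}(t,x)=y^ae^{\pm\mu_ax}$. The same rule is optimal for every pair, so the two-decision problem has value
$$V^-(w(t,x))=2\sum_ay^a\cosh(\mu_ax)\,v_a(x).$$
Started at $x=0$, this rule has risk vector $R_{\pm a}=v_a(0)$.

Define $\kappa_a$ by $\sum_a\kappa_ay^a=y(y-\tfrac12)^{2\ell}$. Give the third decision the loss $g^3_{\pm a}=v_a(0)+\delta\kappa_a$. For small $\delta>0$, these losses are positive, and
$$\begin{aligned}
g^3\cdot w(t,x)-V^-(w(t,x))
&=2\sum_ay^a\cosh(\mu_ax)\big[v_a(0)-v_a(x)+\delta\kappa_a(1-\operatorname{sech}(\mu_ax))\big]\\
&\quad+2\delta y(y-\tfrac12)^{2\ell}\\
&\ge2\delta y(y-\tfrac12)^{2\ell}\ge0.
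\end{aligned}$$
Thus the third decision gives no improvement from the initial point $\mathbf 1$, and $V(\mathbf 1)=V^-(\mathbf 1)=R\cdot\mathbf 1$. All three immediate losses are strictly larger, so $\mathbf 1\in\mathring{\mathcal C}$. Also $V(w)\le R\cdot w$ for all $w$.

Now perturb the prior to $w^\varepsilon_{\pm a}=1-\varepsilon\kappa_a$. Let $\zeta$ be the first zero of $X$ after time $\log2$, and let $E$ be the event that $\zeta\le\log2+h$ and $|X|<1$ on $[0,\zeta]$. Brownian motion killed at $\pm1$ has a positive continuous density near zero at time $\log 2$. Restricting to $|X_{\log2}|\le\sqrt h$ therefore gives $\mathbb P^0(E)\ge C^{-1}\sqrt h$ for small $h$.

Follow the previous rule, except that on $E$ we stop at $\zeta$ and take the third decision. The risk of the modified rule is
$$R\cdot w^\varepsilon+2\delta\,\mathbb E^0\Big[y(y-\tfrac12)^{2\ell}-\varepsilon\sum_a\kappa_a^2y^a\,;E\Big],\qquad y=e^{-\zeta}.$$
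On $E$, the expression in brackets is at most $Ch^{2\ell}-\varepsilon/C$. Taking $h$ to be a small multiple of $\varepsilon^{1/(2\ell)}$ gives
$$V(w^\varepsilon)\le R\cdot w^\varepsilon-C^{-1}\varepsilon^{1+1/(4\ell)}.$$

If $V$ were $C^{1,\alpha}$ near $\mathbf 1$, its gradient there would be $R$, and we would have $V(w^\varepsilon)\ge R\cdot w^\varepsilon-C\varepsilon^{1+\alpha}$. This is impossible for $\alpha>1/(4\ell)$. ∎
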